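\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\whu}{\widehat{u}}
\newcommand{\whP}{\widehat{P}}
\newcommand{\whs}{\widehat{s}}
\newcommand{\oP}{\overline{P}}

\title[Error Bounds for Kernel Equation Learning]{A Short Proof of the Error Bounds
for 1-Step Kernel Equation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
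We give a short proof of the worst-case error bounds of Hosseini, Hsu, Jalalian,
Osorio Ramirez, and Owhadi for the joint recovery of a differential equation and its
states by kernel methods. The argument compares the minimizer with the truth once and
applies a single sampling inequality twice. That inequality is itself derived in a
paragraph from textbook properties of Sobolev spaces. No spectral theory, representer
theorem, or auxiliary interpolant is involved, and the extra regularity of the states
assumed in the original theorem is not needed. We also make explicit how the admissible
fill distance depends on the training data, and show by example that such a dependence
is unavoidable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Learning a differential equation from a few point values of its solutions is a
regression problem with unobserved inputs: the equation acts on derivatives of the
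states, and these must be estimated too. Hosseini, Hsu, Jalalian, Osorio Ramirez, and
Owhadi \cite{keql} estimate the states and the equation together by minimizing a sum of
reproducing kernel Hilbert space (RKHS) norms. They call the method 1-step Kernel
Equation Learning (KEqL), and their main theorem \cite[Thm.~5.3]{keql} bounds its errors
by powers of two fill distances. The purpose of this article is to prove that theorem
with fewer tools and in fewer steps.

\subsection{Problem context and statement}\label{sec:problem}

Let $\mY\subset\R^d$ be bounded and open. Let $L_1=\mathrm{Id},L_2,\dots,L_Q$ be linear
differential operators with bounded coefficients, and let $\kappa$ be their largest
order, which is the order of the equation. Put
\[
  \Phi(u,y):=\big(y,L_1u(y),\dots,L_Qu(y)\big)\in\mS:=\R^{Q+d}.
\]
The states $u^1,\dots,u^M$ and the sources $f^1,\dots,f^M$ are related by
\begin{equation}\label{eq:pde}
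  (P+\oP)\big(\Phi(u^m,y)\big)=f^m(y),\qquad m=1,\dots,M,
\end{equation}
where $\oP:\mS\to\R$ is known and $P:\mS\to\R$ is not. One is given the sources and the
values of each $u^m$ on a set $Y^m\subset\overline{\mY}$ of $N$ observation points. The
task is to recover $P$ and the $u^m$.

\subsection{Summary of contributions}\label{sec:contributions}

Theorem~\ref{thm:main} below contains both parts of \cite[Thm.~5.3]{keql}, with the same
rates and for all real Sobolev indices. We keep the plan of \cite{keql}, which is to
bound the state errors, pass them through the equation by a Lipschitz estimate, and then
fill the gaps between the resulting points of $\mS$. There are two simplifications.
\begin{enumerate}
\item \emph{One norm comparison suffices for both parts.} The proof in \cite{keql}
bounds the norm of the learned equation by a separate argument. It assumes that the
states lie in a smaller space $\UU^2$, and it uses Mercer's theorem, a duality lemma,
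auxiliary interpolants, the representer theorem, an orthogonality identity, and a
further sampling estimate. We dispense with all of these. The right-hand side of the
theorem already contains the norms of the states, so the crude bound obtained by
inserting the truth into the objective is enough.

\item \emph{One elementary lemma replaces the two sampling inequalities quoted in
\cite{keql}.} We use H\"older continuity on balls whose radius is a large multiple of
the fill distance, and absorb the lower-order term. This needs no polynomial
reproduction, no covering of the domain, and no restriction on the fill distance.
\end{enumerate}

In \cite[Thm.~5.3]{keql} a threshold $\rho_0$ for the fill distance is asserted to exist
once $M$, $P$, and the states have been fixed. Our threshold is an explicit function of
$M$ and of the norms of $P$ and the states. It does not depend on $N$ or on the point
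sets. Proposition~\ref{prop:example} shows that the bound for $P$ is false if both the
thresholds and the constant are required to be independent of the data.

\subsection{Review of the relevant literature}\label{sec:literature}

\subsubsection{Kernel methods for differential equations}
KEqL builds on the collocation solver of \cite{chen} and the 2-step method of
\cite{long}. A related joint method for sparse dynamics appears in \cite{hsu}. Combining
a minimum norm property with a sampling inequality is a standard route to error bounds;
see \cite{batlle} for nonlinear PDEs and \cite{kempf} for operator learning. In
particular, our comparison \eqref{eq:comparison} and its use for the states are already
in \cite{keql}. We know of no proof of \cite[Thm.~5.3]{keql} other than the original.

\subsubsection{Sampling inequalities}
For small fill distances, Lemma~\ref{lem:sampling} is a known inequality; see
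\cite{nww,wr,madych,arcangeli}. The usual proof \cite{nww,wr} covers the domain by
star-shaped pieces and combines polynomial approximation with a norming set estimate on
each piece. Our proof borrows instead from irregular sampling theory, where one compares
a function with its nearest sample and absorbs the oscillation \cite{ag}. It is close in
spirit to Pesenson's Poincar\'e-type inequalities \cite{pesenson}. We handle the boundary
by another familiar device, an extension operator that is bounded on Lebesgue and Sobolev
spaces at once; see \cite{fkm} for a recent treatment.

\subsection{Outline of the article}
Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} contains the
theorem and its entire proof, and Section~\ref{sec:discussion} comments on the scope of
the argument. The example concerning the threshold is in Appendix~\ref{app:example}.

\section{Kernel equation learning}\label{sec:method}

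Let $\UU$ and $\PP$ be RKHSs of functions on $\mY$ and $\mS$, respectively. Fix
$\lambda>0$ and a finite set $Y\subset\overline{\mY}$ of collocation points that
contains every $Y^m$. The 1-step KEqL estimator $(\whu^1,\dots,\whu^M,\whP)$ of
\cite{keql} is any solution of
\begin{equation}\label{eq:keql}
\begin{aligned}
  &\min_{v^1,\dots,v^M\in\UU,\ G\in\PP}
  &&\|G\|_\PP^2+\frac{\lambda}{M}\sum_{m=1}^M\|v^m\|_\UU^2\\
  &\qquad\text{subject to}
  &&v^m=u^m\text{ on }Y^m,\quad
    (G+\oP)\big(\Phi(v^m,\cdot)\big)=f^m\text{ on }Y,\quad m=1,\dots,M.
\end{aligned}
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We prove the sampling inequality in Section~\ref{sec:prelims} and the error bounds in
Section~\ref{sec:error}.

\subsection{Preliminaries}\label{sec:prelims}

Let $\Omega\subset\R^n$ be a bounded open set with Lipschitz boundary. For real
$\tau>0$, let $|g|_{\tau,\Omega}$ be the top-order seminorm of the Sobolev space
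$H^\tau(\Omega)$. Its square is
\[
  \sum_{|a|=\tau}\int_\Omega|\partial^ag(z)|^2\,dz
  \qquad\text{or}\qquad
  \sum_{|a|=\lfloor\tau\rfloor}\int_\Omega\int_\Omega
  \frac{|\partial^ag(z)-\partial^ag(z')|^2}{|z-z'|^{n+2(\tau-\lfloor\tau\rfloor)}}
  \,dz\,dz',
\]
according to whether $\tau$ is an integer or not. We use three textbook facts. For the
first see \cite[Sec.~1.4.4]{grisvard}. The second is \cite[Ch.~VI, Thm.~5]{stein} for
integer orders. Its fractional case and the third fact follow by interpolation
\cite[Ch.~14]{bs}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S:embed} If $k\ge0$ is an integer and $\tau>n/2+k$, then $H^\tau(\Omega)$
embeds continuously in $C^{k,\alpha}(\overline\Omega)$ for some $\alpha\in(0,1)$.
\item\label{S:extend} There is a linear extension operator that is bounded from
$L^p(\Omega)$ to $L^p(\R^n)$ for $1\le p\le\infty$ and from $H^\tau(\Omega)$ to
$H^\tau(\R^n)$.
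\item\label{S:interp} For $0\le t\le\tau$ we have
$\|g\|_{H^t(\Omega)}\le C\|g\|_{L^2(\Omega)}^{1-t/\tau}\|g\|_{H^\tau(\Omega)}^{t/\tau}$.
Hence, by Young's inequality,
$\|g\|_{H^\tau(\Omega)}\le C(\|g\|_{L^2(\Omega)}+|g|_{\tau,\Omega})$.
\end{enumerate}
The fill distance of a finite nonempty set $X\subset\overline\Omega$ is
$h(X,\Omega):=\sup_{x\in\Omega}\min_{x'\in X}|x-x'|$.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Let $\tau>n/2$, $p\in\{2,\infty\}$, and $h=h(X,\Omega)$. Then every $g\in H^\tau(\Omega)$
satisfies
\[
  \|g\|_{L^p(\Omega)}\le
  C\Big(h^{\tau-\frac n2+\frac np}\|g\|_{H^\tau(\Omega)}+\max_X|g|\Big),
\]
where $C$ depends only on $\Omega$ and $\tau$.
\end{lemma}

\begin{proof}
Extend $g$ to $\R^n$ by \ref{S:extend}. Let $\varepsilon\in(0,1)$, put
$r=h/\varepsilon$, and let $D_x$ be the ball of radius $r$ about $x$. Each $x\in\Omega$
lies within $\varepsilon r$ of a point of $X$. Applying \ref{S:embed} and \ref{S:interp}
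to $z\mapsto g(x+rz)$ on the unit ball therefore gives
\begin{equation}\label{eq:pointwise}
  |g(x)|\le\max_X|g|
  +C\varepsilon^\alpha r^{-n/2}\big(\|g\|_{L^2(D_x)}+r^\tau|g|_{\tau,D_x}\big),
  \qquad x\in\Omega.
\end{equation}
As functions of $x$, the quantities $\|g\|_{L^2(D_x)}$ and $|g|_{\tau,D_x}$ have $L^p$
norms at most $Cr^{n/2}\|g\|_{L^p(\R^n)}$ and $Cr^{n/p}|g|_{\tau,\R^n}$, respectively.
For $p=\infty$ this is immediate. For $p=2$ it is Fubini's theorem, because
$\{x:z\in D_x\}$ has volume $Cr^n$ for every $z$. Taking $L^p(\Omega)$ norms in
\eqref{eq:pointwise} and using \ref{S:extend}, we obtain
\[
  \|g\|_{L^p(\Omega)}\le|\Omega|^{1/p}\max_X|g|
  +C_1\varepsilon^\alpha\Big(\|g\|_{L^p(\Omega)}
  +(h/\varepsilon)^{\tau-\frac n2+\frac np}\|g\|_{H^\tau(\Omega)}\Big),
\]
with $C_1$ depending only on $\Omega$ and $\tau$. Fix $\varepsilon$ so that
$C_1\varepsilon^\alpha\le1/2$. Since $\|g\|_{L^p(\Omega)}$ is finite, that term can be
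absorbed into the left-hand side.
\end{proof}

\subsection{Error analysis for equation learning}\label{sec:error}

Our hypotheses are Assumptions~1--3 of \cite{keql}, except that we do not need the
elements of $\UU$ to satisfy a boundary condition.

\begin{assumption}\label{as:domain}
The bounded open set $\mY$ has a Lipschitz boundary.
\end{assumption}

\begin{assumption}\label{as:U}
The space $\UU$ has a continuous kernel and embeds continuously in $H^\gamma(\mY)$,
where $\gamma>d/2+\kappa$.
\end{assumption}

\begin{assumption}\label{as:P}
The space $\PP$ embeds continuously in $H^\eta(\mS)$, where $\eta>(Q+d)/2$. For each
compact $K\subset\mS$ there is a constant $C_K$ such that
$|G(s)-G(s')|\le C_K\|G\|_\PP|s-s'|$ for all $G\in\PP$ and $s,s'\in K$.
\end{assumption}

Let $S:=\{\Phi(u^m,y):y\in Y,\ 1\le m\le M\}$, and let $B\subset\mS$ be a bounded set
with Lipschitz boundary that meets $S$. (If $B$ is not open, Sobolev spaces on $B$ refer
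to its interior.) The two fill distances are
\[
  \rho:=\max_{1\le m\le M}h(Y^m,\mY),\qquad \varrho:=h(S\cap B,B),
\]
and we measure the size of the data by
\[
  A:=\Big(\|P\|_\PP^2+\frac1M\sum_{m=1}^M\|u^m\|_\UU^2\Big)^{1/2},
  \qquad R:=\big(A^2+\|\oP\|_\PP^2\big)^{1/2}.
\]
As in \cite{keql}, the kernels, the operators $L_q$, the weight $\lambda$, and the
Sobolev indices are regarded as fixed. Apart from these, the constants $C$ below depend
only on $\mY$ in part (a), and only on $\mY$ and $B$ in part (b). They never depend on
$M$, $N$, the point sets, $P$, $\oP$, or the $u^m$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:domain}--\ref{as:P} hold, and let $P,\oP\in\PP$ and
$u^1,\dots,u^M\in\UU$ satisfy \eqref{eq:pde}. Then every solution of \eqref{eq:keql}
obeys the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For $0\le\gamma'<\gamma$,
\[
  \frac1M\sum_{m=1}^M\|\whu^m-u^m\|_{H^{\gamma'}(\mY)}^2
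  \le C\rho^{2(\gamma-\gamma')}A^2.
\]
\item For $d/2+\kappa<\gamma'<\gamma$,
\begin{equation}\label{eq:all-rho}
  \|P-\whP\|_{L^\infty(B)}
  \le C\Big(\varrho^{\eta-\frac{Q+d}2}+\sqrt M\,A\,\rho^{\gamma-\gamma'}\Big)R.
\end{equation}
If moreover $\rho<\rho_0:=(2+\sqrt M\,A)^{-1/\theta}$, where
$\theta:=(\gamma'-d/2-\kappa)/2$, then
\begin{equation}\label{eq:small-rho}
  \|P-\whP\|_{L^\infty(B)}
  \le C\Big(\varrho^{\eta-\frac{Q+d}2}+\rho^{\gamma-\gamma'}\Big)R.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is \cite[Thm.~5.3(a)]{keql} without the restrictions on the fill distances.
Part (b) of that theorem assumes $u^m\in\UU^2$. It asserts that, for $\rho$ and $\varrho$
below some thresholds $\rho_0,\varrho_0\in(0,1)$,
\begin{equation}\label{eq:original}
  \|P-\whP\|_{L^\infty(B)}
  \le C\Big(\varrho^{\eta-\frac{Q+d}2}+\rho^{\gamma-\gamma'}\Big)
  \Big(\|P\|_\PP^2+\|\oP\|_\PP^2+\frac1M\sum_{m=1}^M\|u^m\|_{\UU^2}^2\Big)^{1/2}.
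\end{equation}
Here $\|u\|_{\UU^2}^2=\sum_i\mu_i^{-2}c_i^2$, where $\mu_1\ge\mu_2\ge\cdots$ are the
positive eigenvalues of the kernel of $\UU$ and the $c_i$ are the coefficients of $u$ in
the corresponding $L^2$-orthonormal eigenfunctions. Since
$\|u\|_\UU^2=\sum_i\mu_i^{-1}c_i^2\le\mu_1\|u\|_{\UU^2}^2$, the bound
\eqref{eq:small-rho} implies \eqref{eq:original}, with our $\rho_0$ and any $\varrho_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The truth $(u^1,\dots,u^M,P)$ is feasible for \eqref{eq:keql}, so
\begin{equation}\label{eq:comparison}
  \|\whP\|_\PP^2+\frac1M\sum_{m=1}^M\|\whu^m\|_\UU^2
  \le\max\{\lambda,\lambda^{-1}\}\,A^2.
\end{equation}

{\it (a)} The error $e^m:=\whu^m-u^m$ vanishes on $Y^m$, so Lemma~\ref{lem:sampling}
with $p=2$ gives $\|e^m\|_{L^2(\mY)}\le C\rho^\gamma\|e^m\|_{H^\gamma(\mY)}$. By
\ref{S:interp} and Assumption~\ref{as:U},
\[
  \|e^m\|_{H^{\gamma'}(\mY)}\le C\rho^{\gamma-\gamma'}\|e^m\|_{H^\gamma(\mY)}
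  \le C\rho^{\gamma-\gamma'}\big(\|\whu^m\|_\UU+\|u^m\|_\UU\big).
\]
Square, average over $m$, and apply \eqref{eq:comparison}.

{\it (b)} Take $s=\Phi(u^m,y)\in S\cap B$ with $y\in Y$, and put $\whs:=\Phi(\whu^m,y)$
and $G:=\whP+\oP$. The constraint in \eqref{eq:keql} says that
$G(\whs)=f^m(y)=(P+\oP)(s)$. Hence
\[
  |(P-\whP)(s)|=|G(\whs)-G(s)|\le C\|G\|_\PP\,|\whs-s|.
\]
If $|\whs-s|\le1$, the inequality is Assumption~\ref{as:P} on the closed unit
neighborhood of $B$. Otherwise it follows from $\sup_\mS|G|\le C\|G\|_\PP$, which holds
by Assumption~\ref{as:P} and \ref{S:embed} on unit balls. Now $\|G\|_\PP\le CR$ by
\eqref{eq:comparison}, while \ref{S:embed} and part (a) give
$|\whs-s|\le C\|e^m\|_{H^{\gamma'}(\mY)}\le C\sqrt M\,A\,\rho^{\gamma-\gamma'}$. Thus
\[
  \max_{S\cap B}|P-\whP|\le CR\sqrt M\,A\,\rho^{\gamma-\gamma'}.
\]
Also $\|P-\whP\|_{H^\eta(B)}\le CR$, by Assumption~\ref{as:P} and
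\eqref{eq:comparison}. Lemma~\ref{lem:sampling} with $p=\infty$ and $X=S\cap B$ now
yields \eqref{eq:all-rho}. For \eqref{eq:small-rho}, apply \eqref{eq:all-rho} with
$\gamma'-\theta>d/2+\kappa$ in place of $\gamma'$, and note that
$\sqrt M\,A\,\rho^\theta<1$ when $\rho<\rho_0$.
\end{proof}

\begin{remark}
The factor $\sqrt M\,A$ is implicit in the argument of \cite{keql} but is not recorded
there. In \cite[Eq.~(5.6)]{keql} the averaged bound (a) is applied to a single state,
which costs a factor $M$ in the squared error. When the square root of that display is
then taken, its bracket of norms should carry the exponent $1$ rather than $1/2$. The
last sentence of our proof removes both losses and so establishes \eqref{eq:original} as
stated.
\end{remark}

\section{Discussion}\label{sec:discussion}

Minimality entered the proof only through \eqref{eq:comparison}, and the inner products
of $\UU$ and $\PP$ did not enter at all. Theorem~\ref{thm:main} therefore holds for any
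feasible point whose objective is at most a fixed multiple of that of the truth, with $C$
depending on the multiple. It also holds for Banach spaces of continuous functions that
have the embedding and Lipschitz properties in Assumptions~\ref{as:U} and~\ref{as:P}.

The longer argument of \cite{keql} does give something that ours does not. For states in
$\UU^2$ it shows that $\|\whP\|_\PP^2\le\|P\|_\PP^2+O(\rho^\gamma)$. This is finer than
\eqref{eq:comparison}, but the error bounds do not require it.

\appendix

\section{The threshold must depend on the data}\label{app:example}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the
dependence of $\rho_0$ on $M$ and $A$ belongs to the problem and not to our method.

\begin{proposition}\label{prop:example}
There are $\mY$, $B$, $L_q$, $\UU$, and $\PP$ satisfying
Assumptions~\ref{as:domain}--\ref{as:P}, with all elements of $\UU$ vanishing on
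$\partial\mY$, for which no positive constants $C,\rho_0,\varrho_0$ make
\eqref{eq:original} valid for all data with $u^m\in\UU^2$, $\rho<\rho_0$, and
$\varrho<\varrho_0$. This remains so if one requires $M=1$. It also remains so if instead
$M$ is free, $P$ and $\oP$ are suitably fixed, and
$\frac1M\sum_m\|u^m\|_{\UU^2}^2\le1$.
\end{proposition}

\begin{proof}
Take $\mY=(0,1)$, $\Phi(u,y)=(y,u(y),u''(y))$, $B=(0,1)^3$, and $\PP=H^3(\R^3)$. Let
$\UU$ have the kernel $2\sum_{j\ge1}j^{-6}\sin(j\pi y)\sin(j\pi y')$. The assumptions
hold with $\gamma=\eta=3$, the elements of $\UU$ vanish at $0$ and $1$, and
$C_c^\infty(0,1)\subset\UU^2$. Fix $\gamma'\in(5/2,3)$ and $P_0\in C_c^\infty(\R^3)$ with
$P_0(y,a,b)=b$ on $[0,2]^3$.

Given $0<\varepsilon<\min\{\rho_0,\varrho_0\}$, choose finitely many points
$(y_k,a_k,b_k)\in B$, with distinct $y_k$, whose fill distance in $B$ is less than
$\varepsilon$. Let $Y$ and every $Y^m$ consist of $0$, $1$, and the $y_k$. Choose
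$u,v\in C_c^\infty(0,1)$ with
\[
  u(y_k)=v(y_k)=a_k,\qquad u''(y_k)=b_k,\qquad v''(y_k)=2b_k.
\]
For $t>0$ and $M\ge1$ set $P=\oP=tP_0$, $u^1=u$, and $u^2=\dots=u^M=0$, and define the
$f^m$ by \eqref{eq:pde}. Then $\rho,\varrho<\varepsilon$.

Problem \eqref{eq:keql} has a solution. Indeed, a minimizing sequence has a weakly
convergent subsequence. Along it the points $\Phi(v^m,y)$ converge, and the functions $G$
converge pointwise and are uniformly Lipschitz on compact sets. The limit is therefore
feasible, and it is optimal by weak lower semicontinuity of the norms.

We have $f^1(y_k)=2tb_k=\oP(\Phi(v,y_k))$, and all other source values on $Y$ are zero.
So the tuple $(v,0,\dots,0)$ with $G=0$ is feasible, and every solution satisfies
$\|\whP\|_\PP\le\sqrt{\lambda/M}\,\|v\|_\UU$. On the other hand
$\|P\|_{L^\infty(B)}=t$. If \eqref{eq:original} held, dividing it by $t$ would give
\[
  1-\frac{C'\|v\|_\UU}{t\sqrt M}
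  \le C\big(\varepsilon^{3/2}+\varepsilon^{3-\gamma'}\big)
  \Big(2\|P_0\|_\PP^2+\frac{\|u\|_{\UU^2}^2}{t^2M}\Big)^{1/2},
\]
with $C'$ depending only on $\lambda$. Let $t\to\infty$ with $M=1$, or let $M\to\infty$
with $t=1$. In either case
$1\le\sqrt2\,C\|P_0\|_\PP(\varepsilon^{3/2}+\varepsilon^{3-\gamma'})$, which is false
for small $\varepsilon$.
\end{proof}

\end{document}
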